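# On the Consistency of the Partitioning Classification Rule Selected by the Deleted Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

The partitioning classification rule is studied when its partition is chosen from a family by minimizing the deleted (leave-one-out) error estimate. A one-sided exponential inequality is proved that holds uniformly over the family and does not involve the number of cells. For families of interval partitions containing a consistent sequence, the selected rule is consistent for all label distributions if and only if the expected logarithm of the number of partitions induced on the sample is $o(n)$. The main result concerns cubic partitions in any dimension: if the side length is selected from $1,\theta^{-1},\theta^{-2},\dots$, then the rule is universally consistent if and only if some power of $\theta$ is an integer. If it is selected from $1,1/2,\dots,1/b_n$, where $b_n\to\infty$, then the rule is universally consistent if and only if $\log b_n=o(n)$. Both rules are consistent whenever $X$ has a density.

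## 1 Introduction

Consider a random pair $(X,Y)$, where $X\in[0,1]^d$ has distribution $\mu$ and $Y\in\{0,1\}$, and write $L^*$ for its Bayes error. The sample $D_n=((X_1,Y_1),\dots,(X_n,Y_n))$ consists of independent copies of the pair.

A finite Borel partition $\mathcal P$ defines the partitioning rule $g_n(x,\mathcal P)$. It equals 1 if the ones strictly outnumber the zeros in the cell of $x$, and 0 otherwise. Let $\hat Y_i(\mathcal P)$ be the same vote at $X_i$, computed without the $i$th pair. The error probability and its deleted estimate are
$$L_n(\mathcal P)=\mathbf P\{g_n(X,\mathcal P)\ne Y\mid D_n\},\qquad \bar L_n(\mathcal P)=\frac1n\sum_{i=1}^n I_{\{\hat Y_i(\mathcal P)\ne Y_i\}},$$
and $\mathbf E\bar L_n(\mathcal P)=\mathbf EL_{n-1}(\mathcal P)$.

For a partition fixed in advance, the mean squared error of the deleted estimate is $O(n^{-1/2})$ (Sec. 24.5 in Devroye, Györfi and Lugosi (1996)). This order is attained with a single cell, a case analyzed for any number of folds by Nachum, Urbanke and Weinberger (2026). Pintér (2002) showed that the deleted and resubstitution estimates differ only through cells where the vote is tied or nearly tied. She derived asymptotic normality when the class probabilities in the cells stay away from $1/2$.

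We ask when the deleted estimate can be trusted to choose the partition. Given a nonrandom family $\mathcal F_n$ of partitions, let
$$\hat{\mathcal P}_n\in\arg\min_{\mathcal P\in\mathcal F_n}\bar L_n(\mathcal P),\qquad L_n^{\rm cv}=L_n(\hat{\mathcal P}_n).$$
The minimum exists because $\bar L_n$ takes finitely many values. The selected rule is *consistent* if $\mathbf EL_n^{\rm cv}\to L^*$, and *universally consistent* if this holds for every distribution of $(X,Y)$. The answer is given in terms of
$$\Delta_m(\mathcal F)=\text{the number of partitions of }\{1,\dots,m\}\text{ induced by }\mathcal F\text{ on }X_1,\dots,X_m .$$

The closest earlier result is that of Lugosi and Nobel (1996), from whom we take this quantity. Their sufficient conditions for the consistency of a data-dependent partition are that the number of induced partitions is subexponential, that the candidates have $o(n)$ cells, and that the selected cells shrink. The last two conditions are unsuitable here, since the purpose of the selection is to discard partitions that are too fine or too coarse. Bounds on the deleted estimate through the VC dimension, as in Kearns and Ron (1999), also need $o(n)$ cells.

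Selection on an independent test sample was treated by Devroye (1988). Chapter 25 of Devroye, Györfi and Lugosi (1996) shows that, for specially constructed kernels, one smoothing parameter can generate a class of infinite complexity. In density estimation, Chow, Geman and Wu (1983) proved consistency of certain cross-validated histograms, and Devroye (1989) gave a negative result for kernel estimates. Arlot (2008) studied cross-validation over polynomially many regression histograms. We know of no earlier necessary condition, or counterexample, for the classification rule considered here.

In Section 2 we show that the first condition of Lugosi and Nobel alone makes the selected rule asymptotically as good as the best candidate. In Section 3 we prove that for interval partitions an entropy form of it is also necessary. This is an analogue, for the deleted estimate, of the entropy criterion of Vapnik and Chervonenkis (1971). Section 4 treats cubic partitions, where the answer is arithmetic. Side lengths decreasing by the factor $2$ or $\sqrt2$ give a universally consistent rule, while the factors $3/2$ and $e$ do not.

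All counterexamples use the simplest model of noisy labels:
$$Y\text{ is independent of }X,\qquad \mathbf P\{Y=1\}=p\in(0,1/2).\tag{1}$$
Here $L^*=p$, and the margin condition of Pintér (2002) holds in every cell of positive probability.

To avoid questions of measurability, all families are countable. Every result holds for any measurable way of choosing among the minimizers.

## 2 A Uniform Bound for the Deleted Estimate

No exponential inequality holds for $|L_n-\bar L_n|$. With one cell, fair labels and even $n$, a tie has probability of order $n^{-1/2}$, and it gives $\bar L_n=1$ while $L_n=1/2$. For selection, however, only underestimation has to be controlled uniformly.

**Theorem 1** *For every distribution of $(X,Y)$, every family $\mathcal F$ and all $\epsilon>0$,*
$$\mathbf P\Big\{\sup_{\mathcal P\in\mathcal F}\big(L_n(\mathcal P)-\bar L_n(\mathcal P)\big)>\epsilon\Big\}\le 2\sqrt n\;\mathbf E\Delta_{2n}(\mathcal F)\;e^{-n\epsilon^3/243},$$
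*and*
$$\mathbf E\sup_{\mathcal P\in\mathcal F}\big(L_n(\mathcal P)-\bar L_n(\mathcal P)\big)\le 7\left(\frac{\mathbf E\log(2\sqrt n\,\Delta_{2n}(\mathcal F))}{n}\right)^{1/3}.$$

PROOF

First consider one cell containing $s\ge1$ points with fixed labels, $a$ ones and $b$ zeros. Assign each point to a training part or a test part by an independent fair coin. Let $W$ be the number of test errors minus the number of deleted errors in the training part. We claim that
$$\mathbf Ee^{\lambda W}\le e^{3s\lambda^{3/2}},\qquad 0<\lambda\le1.\tag{2}$$

Let $e_i$ indicate that the vote of the training points other than $i$ differs from the label of $i$. Then $W=\sum_i\pm e_i$, where the $i$th sign is given by the $i$th coin and is independent of $e_i$. Hence $\mathbf EW=0$ and $|W|\le s$.

Let $N_1$ and $N_0$ count the ones and zeros in the training part. As in the proof of Theorem 4 of Pintér (2002), the number of deleted errors is $\min(N_1,N_0)+T$, where
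$$T=N_1I_{\{N_1=N_0+1\}}+N_0I_{\{N_1=N_0\}}.$$
Put $\xi=a-2N_1$ and $\zeta=b-2N_0$. Then
$$W=U-T,\qquad U=\xi I_{\{N_1\le N_0\}}+\zeta I_{\{N_1>N_0\}}\le\max(\xi,\zeta).$$
Also $\mathbf E\max(\xi,\zeta)=\frac12\mathbf E|\xi-\zeta|\le\sqrt s/2$.

Suppose that $\lambda s\ge1$. One coin changes $\max(\xi,\zeta)$ by at most 2, so Lemma A.1 gives
$$\mathbf Ee^{\lambda W}\le e^{\lambda\sqrt s/2+\lambda^2s/2}\le e^{s\lambda^{3/2}}.$$

Suppose that $\lambda s<1$. We have $\mathbf EU^2\le\mathbf E\xi^2+\mathbf E\zeta^2=s$ and
$$\mathbf ET^2\le s\,\mathbf ET=s\,\mathbf EU\le s^{3/2}/2.$$
Therefore $\mathbf EW^2\le 2s+s^{3/2}\le3s^{3/2}$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbf Ee^{\lambda W}\le1+3\lambda^2s^{3/2}\le e^{3s\lambda^{3/2}}.$$
This proves (2).

Now we use the double sample of Vapnik and Chervonenkis (1971). Let $L_n'(\mathcal P)$ be the error frequency of $g_n(\cdot,\mathcal P)$ on $n$ further independent pairs, and let $Z=\sup_{\mathcal P}(L_n'(\mathcal P)-\bar L_n(\mathcal P))$. Then
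$$\sup_{\mathcal P}\big(L_n(\mathcal P)-\bar L_n(\mathcal P)\big)\le\mathbf E(Z\mid D_n).\tag{3}$$
The variable $Z$ has the same distribution as the variable $\tilde Z$ obtained by using a uniformly chosen half of $D_{2n}$ for training and the other half for testing.

Given $D_{2n}$, the variable $n\tilde Z$ is a maximum of $\Delta_{2n}(\mathcal F)$ terms, each of which is the sum of the variables $W$ over the cells of a partition. A uniformly chosen half is obtained from $2n$ independent coins by conditioning on an event of probability $\binom{2n}{n}4^{-n}\ge1/(2\sqrt n)$. Under independent coins the cells are independent, so (2) yields
$$\mathbf E\big(e^{\lambda n\tilde Z}\mid D_{2n}\big)\le2\sqrt n\,\Delta_{2n}(\mathcal F)\,e^{6n\lambda^{3/2}}.\tag{4}$$

For the first assertion we may assume $\epsilon\le1$. It follows from (3), (4) and the inequalities of Jensen and Markov, with $\lambda=(\epsilon/9)^2$.

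For the second, put $u=\mathbf E\log(2\sqrt n\Delta_{2n}(\mathcal F))/n$. We may assume $u\le1$. Taking logarithms in (4) and using Jensen's inequality gives $\mathbf EZ\le u/\lambda+6\sqrt\lambda$. Choose $\lambda=u^{2/3}$ and apply (3). □

**Corollary 1** *For every distribution of $(X,Y)$,*
$$\mathbf EL_n^{\rm cv}\le\inf_{\mathcal P\in\mathcal F_n}\mathbf EL_{n-1}(\mathcal P)+7\left(\frac{\mathbf E\log(2\sqrt n\,\Delta_{2n}(\mathcal F_n))}{n}\right)^{1/3}.$$

PROOF

For each $\mathcal P\in\mathcal F_n$ we have $\mathbf E\bar L_n(\hat{\mathcal P}_n)\le\mathbf E\bar L_n(\mathcal P)=\mathbf EL_{n-1}(\mathcal P)$. Add the second bound of Theorem 1. □

## 3 A Necessary and Sufficient Condition

In this section $d=1$ and all cells are intervals. An overoptimistic estimate does not by itself imply a poor classifier. The following lemma supplies this implication under (1). Write $\bar Y_n=\frac1n\sum_iY_i$, and note that
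$$\bar Y_n-\bar L_n(\mathcal P)=\frac1n\sum_{i=1}^n(2Y_i-1)\hat Y_i(\mathcal P).\tag{5}$$

**Lemma 1** *Assume (1), and let $\gamma_n=\mathbf E\big(\bar Y_n-\min_{\mathcal P\in\mathcal F_n}\bar L_n(\mathcal P)\big)^+$. Then*
$$\mathbf EL_n^{\rm cv}-L^*\ge(1-2p)\gamma_n^2/16.$$

PROOF

Let $G$ be the set on which the selected rule decides 1, so that $L_n^{\rm cv}=p+(1-2p)\mu(G)$. Let $N$ count the indices with $Y_i=\hat Y_i(\hat{\mathcal P}_n)=1$. By (5), $\mathbf EN\ge n\gamma_n$. Each of these $N$ points lies in a cell that belongs to $G$ and contains at least two sample points.

Write $X_i=F^{-1}(U_i)$, where $F^{-1}$ is the quantile function of $\mu$ and the $U_i$ are independent and uniform. The preimage of a cell $A$ under $F^{-1}$ is an interval of length $\mu(A)$. If $A$ contains $m\ge2$ sample points, this interval contains $m-1\ge m/2$ of the spacings between consecutive order statistics of the $U_i$. Thus $\mu(G)$ is at least the total length of a collection of at least $N/2$ spacings.

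A spacing is shorter than $t/n$ with probability $1-(1-t/n)^n\le t$. If $J$ counts such spacings, then
$$\mathbf E\mu(G)\ge\frac tn\,\mathbf E\Big(\frac N2-J\Big)\ge t\Big(\frac{\gamma_n}2-t\Big).$$
Take $t=\gamma_n/4$. □

**Theorem 2** *Let $\mu$ be any distribution on $[0,1]$, and let $\mathcal F_n$ be families of partitions into intervals.*

*(i) If*
$$\mathbf E\log\Delta_n(\mathcal F_n)=o(n),\tag{6}$$
*then $\mathbf E\log\Delta_{2n}(\mathcal F_n)=o(n)$, and for every conditional distribution of $Y$,*
$$\mathbf EL_n^{\rm cv}\le\inf_{\mathcal P\in\mathcal F_n}\mathbf EL_{n-1}(\mathcal P)+o(1).$$

*(ii) If (6) fails, then the selected rule is inconsistent under (1) for all $p$ sufficiently close to $1/2$.*

PROOF

Arrange $X_1,\dots,X_m$ in increasing order, breaking ties by index. Gap $t$ lies between the points of ranks $t$ and $t+1$. A partition *cuts* the gap if these two points are in different cells. The induced partition determines, and is determined by, the set of gaps that are cut.

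Let $V_m$ be the largest size of a set of gaps that is *shattered*, meaning that $\mathcal F_n$ realizes every pattern of cuts on it. By Lemma A.2,
$$V_m\log2\le\log\Delta_m(\mathcal F_n)\le m\,\psi(V_m/m),\qquad \psi(v)=v\log(e/v).\tag{7}$$
With $\psi(0)=0$, the function $\psi$ is continuous, increasing and concave on $[0,1]$.

(i): Fix $V_{2n}$ shattered gaps of the double sample, and choose $n$ of its points at random. For $n\ge2$, both endpoints of a given gap are chosen with probability $(n-1)/(4n-2)\ge1/6$. The gaps that survive in this way are shattered gaps of the subsample. Hence $\mathbf EV_{2n}\le6\,\mathbf EV_n=o(n)$. Now (7) and Jensen's inequality give $\mathbf E\log\Delta_{2n}(\mathcal F_n)=o(n)$, and Corollary 1 applies.

(ii): By (7) and Jensen's inequality, there is $\beta>0$ such that $\mathbf EV_n\ge2\beta n$ for infinitely many $n$. For these $n$ we have $\mathbf P\{V_n\ge\beta n\}\ge\beta$. Take such an $n$, sufficiently large, and condition on values $X_1,\dots,X_n$ with $V_n\ge\beta n$. Number the points by rank.

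Choose shattered gaps $t_0<t_1<\dots<t_{2M}$ with $M\ge\beta n/3$. For $j=1,\dots,M$, the $j$th *window* consists of the points $t_{2j-2}+1,\dots,t_{2j}$. It contains the $j$th *pair* $\{t_{2j-1},t_{2j-1}+1\}$. The windows are disjoint, so at least $M/2$ of them have at most $B=6/\beta$ points. Call these windows short.

Call a pair concordant if its two labels agree, and let $C$ be the set of concordant pairs. Choose $\mathcal P\in\mathcal F_n$, depending on the labels only through $C$, which cuts every gap $t_{2j}$ and separates exactly the discordant pairs.

Write $p=1/2-\delta$, with $\delta\le1/4$. Given $C$, the label vectors of the different pairs and the labels of the unpaired points are independent. Each label equals 1 with conditional probability
$$p,\qquad \frac12,\qquad\text{or}\qquad\frac{p^2}{p^2+(1-p)^2},$$
and all three numbers lie in $[1/2-2\delta,1/2]$.

If a point does not belong to a concordant pair, its label is conditionally independent of the other labels in its cell. Its deleted vote is therefore wrong with conditional probability at most $1/2+2\delta$.

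Now take a point of a concordant pair. Its cell lies inside its window, and consists of the pair and some unpaired points. Suppose that the unpaired points carry $a$ ones and $b$ zeros.

- If $a-b\in\{0,1\}$, the deleted vote equals the label of the partner, and so it is correct.
- Otherwise the deleted vote does not depend on the partner, and it is wrong with probability at most $1/2+2\delta$.

In a short window the first case has conditional probability at least $p^B\ge4^{-B}$. Both points of the pair then have error probability at most $1/2+2\delta-4^{-B}/2$.

Each pair is concordant with probability at least $1/2$. Summing over all points,
$$\mathbf E\big(\bar L_n(\mathcal P)\mid X_1,\dots,X_n\big)\le\frac12+2\delta-\frac{M4^{-B}}{4n}\le p+3\delta-\frac{\beta4^{-B}}{12}.$$
For $\delta\le\beta4^{-B}/48$ the right side is at most $p-\delta$. Thus $\gamma_n\ge\beta\delta$ for infinitely many $n$, and Lemma 1 completes the proof. □

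Thus, if the families contain a nonrandom sequence of partitions that is consistent for all label distributions, the selected rule has this property exactly when (6) holds.

**Remark.**
Part (ii) needs some restriction on the cells. Let $\mu$ be uniform. Let the candidates agree outside an interval of length $1/\sqrt{\log n}$, and divide that interval in all possible ways into finite unions of intervals with rational division points. Then $\log\Delta_n$ is of order $n\sqrt{\log n}$, yet the error probabilities of any two candidates differ by at most $1/\sqrt{\log n}$.

## 4 Cubic Partitions

Let $\mathcal Q_h$ be the partition of $[0,1]^d$ by the cubes $\prod_{k=1}^d[j_kh,(j_k+1)h)$, $j_k\in\mathbb Z$. Let $\mathcal F_n=\{\mathcal Q_h:h\in H_n\}$, where $H_n\subset(0,1]$. We assume that
$$\text{there are }h_n\in H_n\text{ with }h_n\to0\text{ and }nh_n^d\to\infty.\tag{8}$$
By Lemma A.3, the infimum in Corollary 1 then tends to $L^*$ for every distribution.

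**Corollary 2** *Assume (8). The selected rule is consistent if each one-dimensional marginal of $\mu$ satisfies (6) for the grids of widths $h\in H_n$. It is universally consistent if and only if every distribution on $[0,1]$ satisfies this condition.*

PROOF

The partition induced by $\mathcal Q_h$ is determined by the $d$ partitions induced by the coordinates. Hence $\Delta_{2n}$ is at most the product of the $d$ one-dimensional counts, and sufficiency follows from Theorem 2(i) and Corollary 1. For necessity, place a distribution violating (6) on the first coordinate axis and apply Theorem 2(ii). □

A very weak continuity property of $\mu$ is enough, whatever the candidate widths are.

**Proposition 1** *Assume (8). Suppose that each marginal $\mu_k$ satisfies*
$$\mu_k((x,x+r))\log(1/r)\to0\qquad(r\downarrow0)$$
*for $\mu_k$-almost all $x$. Then the selected rule is consistent. In particular, it is consistent if $\mu$ has a density.*

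PROOF

It suffices to verify (6) for $d=1$. Fix $\alpha>0$ and put $r=e^{-\alpha n}$. As $h$ runs over $[r,1]$, each $\lfloor X_i/h\rfloor$ is monotone and changes at most $1/r$ times. These widths therefore induce at most $1+n/r$ partitions.

A width $h<r$ cuts every gap of length at least $r$ and no gap of length zero. Hence $\Delta_n\le1+n/r+2^J$, where $J$ counts the gaps with length in $(0,r)$. Since $n=\log(1/r)/\alpha$, dominated convergence gives
$$\mathbf EJ\le n\,\mathbf E\min\{1,\,n\mu((X,X+r))\}=o(n).$$
So $\limsup_n n^{-1}\mathbf E\log\Delta_n\le\alpha$, and $\alpha$ is arbitrary. For a density, the hypothesis follows from the Lebesgue differentiation theorem. □

The counterexamples must therefore be singular, and we construct them as follows. Let $\mathcal I_0=\{[0,1]\}$. Obtain $\mathcal I_l$ by replacing every member of $\mathcal I_{l-1}$ by the same number, at least two, of disjoint nondegenerate closed subintervals. Choose a nested sequence of these intervals uniformly at random, and take the left endpoint of its intersection. Its distribution is nonatomic and gives mass $1/|\mathcal I_l|$ to each member of $\mathcal I_l$. We call it the *Cantor distribution* of $(\mathcal I_l)$.

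### 4.1 Geometric Widths

Let $\theta>1$. In the phrase "a power of $\theta$ is an integer", the exponent is a positive integer. If no power is an integer, suitably chosen grids can be positioned almost independently of each other. The next lemma, an approximate Chinese remainder theorem, makes this precise. Its proof uses the character method of Weyl (1916).

**Lemma 2** *Suppose that no power of $\theta$ is an integer. For every $R\ge1$ and $\kappa>0$ there are numbers $1=a_1<\dots<a_R$ in $\{\theta^i:i\ge0\}$ and $T<\infty$ with the following property. For all real $u_1,\dots,u_R$, every closed interval of length $T$ contains a point $x$ such that*
$$\operatorname{dist}(x+u_k,\,a_k\mathbb Z)<\kappa,\qquad k=1,\dots,R.\tag{9}$$

PROOF

We first show that
$$\text{if }\omega\ne0,\text{ then }\omega\theta^i\in\mathbb Z\text{ for only finitely many }i\ge0.\tag{10}$$
Suppose that $c=\omega\theta^{i_0}$ and $\omega\theta^i$ are integers, with $i>i_0$. Then $\theta^{i-i_0}$ is rational. Hence $i-i_0=jm$ for an integer $j$, where $m$ is the least positive exponent for which $\theta^m$ is rational. In lowest terms $\theta^m$ has a denominator $q\ge2$, and $q^j$ must divide $c\ne0$. This bounds $j$ and proves (10).

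Next we show, by induction on $R$, that the $a_k$ can be chosen so that (9) always has a real solution. The case $R=1$ is trivial. Suppose that $a_1,\dots,a_R$ work with $\kappa/2$ in place of $\kappa$.

Give the torus $\mathbb T=\prod_{k\le R}\mathbb R/a_k\mathbb Z$ the maximum metric, and let $\varphi(x)=(x,\dots,x)\in\mathbb T$. Let $G$ and $G_a$ be the closures of the subgroups $\varphi(\mathbb R)$ and $\varphi(a\mathbb Z)$.

Every character $\chi$ of $\mathbb T$ satisfies $\chi(\varphi(x))=\exp(2\pi\mathrm i\,\omega x)$ for some real $\omega$. Its integrals with respect to the Haar probability measures of $G$ and $G_a$ are $I_{\{\omega=0\}}$ and $I_{\{\omega a\in\mathbb Z\}}$, respectively. By (10), the Haar measure of $G_{\theta^i}$ converges weakly to that of $G$ as $i\to\infty$.

Cover $G$ by finitely many open balls of radius $\kappa/4$ with centers in $G$. Each has positive Haar measure. So for a sufficiently large $a=\theta^i>a_R$, each ball meets $G_a$, and hence meets $\varphi(a\mathbb Z)$. Every point of $G$ is then at distance less than $\kappa/2$ from $\varphi(a\mathbb Z)$. Put $a_{R+1}=a$.

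Given $u_1,\dots,u_{R+1}$, let $x$ solve the first $R$ inequalities with accuracy $\kappa/2$. Choose an integer $j$ such that $\varphi(ja)$ is within $\kappa/2$ of $\varphi(x+u_{R+1})$. Then $ja-u_{R+1}$ solves all $R+1$ inequalities with accuracy $\kappa$. This completes the induction.

Finally, for fixed $x$, the vectors $(u_k)$ satisfying (9) form an open subset of the torus. These sets cover the torus, so finitely many values of $x$ suffice, all lying in some interval $[-T/2,T/2]$. For an interval of length $T$ centered at $z$, apply this to the vector $(u_k+z)$. □

**Theorem 3** *Let $d\ge1$, $\theta>1$, and $H_n=\{1,\theta^{-1},\theta^{-2},\dots\}$ for all $n$.*

*(i) If $\theta^m$ is an integer for some integer $m\ge1$, then the selected rule is universally consistent. Moreover, for every distribution,*
$$\mathbf EL_n^{\rm cv}\le\inf_{i\ge0}\mathbf EL_{n-1}(\mathcal Q_{\theta^{-i}})+7\left(\frac{\log(4mn^{3/2})}{n}\right)^{1/3}.$$

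*(ii) If no power of $\theta$ is an integer, then there is a single nonatomic $\mu$ such that under (1), for every $p\in(0,1/2)$,*
$$\limsup_{n\to\infty}\mathbf EL_n^{\rm cv}\ge L^*+\frac{(1-2p)p^8}{256}.$$
*This remains true, with the same $\mu$, if further widths are added to $H_n$.*

PROOF

(i): The exponents in one residue class modulo $m$ give a nested sequence of partitions. A nested sequence induces at most $2n$ partitions on $2n$ points, so $\Delta_{2n}\le2nm$. Condition (8) holds, and Corollary 1 gives both assertions.

(ii): We may take $d=1$, since $\mu$ can be placed on a coordinate axis. The construction produces clusters that can be split, or left whole, independently of each other by the choice of one width.

Suppose that $\mathcal I_{l-1}$ has been constructed. Choose two disjoint nondegenerate closed intervals in each of its members. Denote them by $B_1,\dots,B_M$, where $M=M_l=2|\mathcal I_{l-1}|$.

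Apply Lemma 2 with $R=l^M$ and $\kappa=1/(4l)$. Index the resulting numbers as $a_v$, where $v=(v_1,\dots,v_M)\in\{0,\dots,l-1\}^M$. Choose $w=\theta^{-i}$ so small that

- each $B_j$ has length at least $w(T+1)$;
- each $h_v=wa_v$ is smaller than the least distance between two of the $B_j$.

Then $h_v$ is a candidate width, $h_v\ge w$, and no cell of $\mathcal Q_{h_v}$ meets two of the $B_j$.

For each $j$, use Lemma 2 with $u_v=v_j/l$ and rescale by $w$. This gives an interval $[x_j,x_j+w]\subset B_j$ such that, for every $v$, the grid $h_v\mathbb Z$ has a point in
$$x_j+\frac wl\Big(v_j-\frac14,\;v_j+\frac14\Big).\tag{11}$$
Let $\mathcal I_l$ consist of the intervals
$$I_{jk}=x_j+\frac wl\Big[k-\frac34,\;k-\frac14\Big],\qquad 1\le j\le M,\quad1\le k\le l.$$
Call $\bigcup_kI_{jk}$ the $j$th cluster. Every point of this cluster is at distance less than $w\le h_v$ from the grid point in (11). Therefore $\mathcal Q_{h_v}$ leaves the cluster whole if $v_j=0$. Otherwise it splits the cluster exactly once, between $I_{j,v_j}$ and $I_{j,v_j+1}$. Different clusters never share a cell.

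Let $\mu$ be the Cantor distribution of $(\mathcal I_l)$. Fix $p$, and consider the sample sizes $n=\lfloor p^2M_l\rfloor$, which tend to infinity with $l$. Choose $v$ from the data as follows. If the $j$th cluster contains exactly two sample points, which lie in different intervals $I_{jk}$ and are not both labeled 1, choose $v_j$ so as to separate them. In all other cases put $v_j=0$.

Consider the term $(2Y_i-1)\hat Y_i(\mathcal Q_{h_v})$ of (5), which is always at least $-1$.

- If $X_i$ is alone in its cluster, the term is 0.
- The probability that $X_i$ has exactly one companion in its cluster tends to $p^2e^{-p^2}$. Given this event, both labels are 1 with probability $p^2$, and then the term is 1. Otherwise the term is 0, unless the two points lie in the same $I_{jk}$, which has probability $1/l$.
- The probability that $X_i$ has at least two companions is at most $\binom{n-1}2M_l^{-2}\le p^4/2$.

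Along these sample sizes we therefore have
$$\liminf\gamma_n\ge\liminf\mathbf E\big(\bar Y_n-\bar L_n(\mathcal Q_{h_v})\big)\ge p^4\Big(e^{-p^2}-\frac12\Big)\ge\frac{p^4}4.$$
Lemma 1 gives the stated bound. Adding candidates can only increase $\gamma_n$. □

Thus no lower bound on the margin $1-2p$ prevents the failure: it occurs at every positive noise level, however small.

### 4.2 Regular Histograms

When the number of bins on each axis is selected, the admissible range of the search can be determined exactly.

**Theorem 4** *Let $d\ge1$ and $H_n=\{1,1/2,\dots,1/b_n\}$, where $b_n\to\infty$. The selected rule is universally consistent if and only if $\log b_n=o(n)$.*

PROOF

Condition (8) holds and $\Delta_{2n}\le b_n$, so sufficiency follows from Corollary 1.

For necessity, take $0<\alpha\le1/2$ such that $b_n\ge2^{3\alpha n}$ for infinitely many $n$. We construct a Cantor distribution violating (6). The binary digit device below is the one used to show that the classifiers $\operatorname{sign}\sin(\omega x)$ have infinite VC dimension (see Vapnik (1995)).

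Suppose that $\mathcal I_{l-1}$ has been constructed and has $m$ members. Choose an integer $q$ so large that each member contains an interval $[c,c+1/q]$ with $qc\in\mathbb Z$. Then choose $n=n_l\ge l$ such that $M=m\lfloor\alpha n/m\rfloor$ satisfies
$$M\ge\alpha n/2,\qquad q\,2^{2M+1}\le b_n.$$
Distribute the indices $j=1,\dots,M$ evenly among the $m$ members, and let $c_j$ be the value of $c$ belonging to $j$. Put
$$x_j=c_j+2^{-j}/q,\qquad x_j'=x_j+2^{-2M-1}/q.$$

For $v\in\{0,1\}^M$, let
$$k_v=q\Big(2^{2M}+\sum_{j=1}^Mv_j2^{j-1}\Big)\le b_n.$$
The fractional part of $k_vx_j$ is a multiple of $2^{-M}$, and it is at least $1/2$ exactly when $v_j=1$. Also
$$\frac12\le k_v(x_j'-x_j)<\frac12+2^{-M-1}.$$
Hence $\mathcal Q_{1/k_v}$ separates $x_j$ from $x_j'$ exactly when $v_j=1$.

Let $\mathcal I_l$ consist of the $2M$ intervals $[x_j,x_j+\rho]$ and $[x_j',x_j'+\rho]$. Choose $\rho>0$ so small that these intervals are disjoint, lie in their parent intervals, and are not split by any $\mathcal Q_{1/k_v}$. This is possible because the cells are open on the right.

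The resulting Cantor distribution gives each member of $\mathcal I_l$ mass $1/(2M)\ge1/n$. So for each $j$, both of its intervals contain a sample point with probability at least $1-2/e>1/4$. If this happens for $K$ indices $j$, then $\Delta_n\ge2^K$. Consequently
$$\mathbf E\log\Delta_n(\mathcal F_n)\ge\frac M4\log2\ge\frac{\alpha\log2}8\,n,\qquad n=n_1,n_2,\dots$$
Thus (6) fails, and Corollary 2 completes the proof. □

**Remark.**
The failures in Theorems 3 and 4 require exponentially many candidates. By Corollary 1, any nonrandom list of $e^{o(n)}$ widths satisfying (8) gives a universally consistent rule, however many cells its partitions have. Theorem 4 shows that this size cannot be increased in general, and Theorem 3 identifies the geometric sequences that need no truncation at all.

## A Appendix

**Lemma A.1** *(McDiarmid (1989), in moment generating function form) Let $Z$ be a function of $s$ independent random variables, which changes by at most $c$ when any one of them is changed. Then for all $\lambda>0$,*
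$$\mathbf Ee^{\lambda(Z-\mathbf EZ)}\le e^{\lambda^2sc^2/8}.$$

**Lemma A.2** *(Vapnik and Chervonenkis (1971), Sauer (1972)) Let $\mathcal S$ be a nonempty family of subsets of a set with at most $m$ elements, and let $V$ be the largest size of a set shattered by $\mathcal S$. Then $2^V\le|\mathcal S|\le(em/V)^V$, where the right side is read as 1 for $V=0$.*

**Lemma A.3** *(Theorem 6.2 in Devroye, Györfi and Lugosi (1996)) If $h_n\to0$ and $nh_n^d\to\infty$, then $\mathbf EL_n(\mathcal Q_{h_n})\to L^*$ for every distribution of $(X,Y)$.*
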